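\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\begin{document}

\title{Local Covariance Operators and the Spectrum of Graph Laplacians for Functional Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The local covariance operator of a random function is, at first order, a multiple of the identity. We show that these operators, taken at all centres together, define an infinite-dimensional diffusion, and that the neighbourhood graph of a sample recovers its eigenvalues and eigenfunctions. No manifold is assumed. The data need not be Gaussian, and the eigenvalues of their covariance need only be summable. The invariant law of the diffusion is the ``square'' of the law of the data. We find the sharp threshold on the bandwidth $h$ for the regularized graph Laplacian. For $n$ Brownian paths it is $h^2\log n=(2\sqrt2-1)/8$. Above it, the random walk on the graph converges to the stochastic heat equation, although almost all vertices remain isolated up to $h^2\log n=1/4$.
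\end{abstract}

\section{Introduction}

\subsection{The general framework}

Principal component analysis (PCA) describes a sample of curves $X_1,\dots,X_n$ by linear coordinates. When their law is curved or multimodal, local information should do better. Mas (2007) introduced the local covariance operator of a random element of a Hilbert space and expanded its entries as the bandwidth $h$ goes to zero. The leading term is a multiple of the identity. The shape of the distribution appears only at second order, through an operator which is typically unbounded. This leaves a basic question. What do the local operators reveal about the law when all centres are used together, and can a sample show it?

In finite dimension the answer is the theory of graph Laplacians, which underlies spectral clustering, Laplacian eigenmaps (Belkin and Niyogi (2003)) and diffusion maps (Coifman and Lafon (2006)). Join two observations when their distance is at most $h$. If the data have a density $p$ on $\mathbb{R}^d$, a step of the random walk on this graph resembles the diffusion with generator $\frac12\Delta+\nabla\log p\cdot\nabla$, run for a time $h^2/(d+2)$. Its invariant density is proportional to $p^2$, see Nadler, Lafon, Coifman and Kevrekidis (2006). The methods above rest on the convergence of the spectrum. For the theoretical operator we refer to Lebeau and Michel (2010) and Guillarmou and Michel (2011). For the graph we refer to Burago, Ivanov and Kurylev (2014) and Garc\'{\i}a Trillos and Slep\v{c}ev (2018).

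For a genuinely infinite-dimensional law there is no density to square, the factor $1/(d+2)$ vanishes, and degrees differ by powers of $n$. Functional versions of these methods therefore assume that the curves lie on a manifold, as in Barroso, Ala\'{\i}z, Fern\'andez and Torrecilla (2023). On general metric spaces one can compare the graph with its theoretical counterpart (von Luxburg, Belkin and Bousquet (2008), Divol (2026)), but this does not identify a limit as $h\to0$. The closest work is that of Zhong, Korolev and Thorpe (2026). For Gaussian data and a Gaussian kernel, they prove the convergence of the energy of one fixed smooth function, letting first $n\to\infty$ and then $h\to0$. They normalize this energy so as to avoid the squared density.

We prove the convergence of eigenvalues, eigenvectors and random walk, with $n\to\infty$ and $h\to0$ together, down to a sharp threshold. To our knowledge this is the first such result for infinite-dimensional laws. The kernels are compactly supported, as in Mas (2007), so nothing factorizes over the coordinates, even for Gaussian data.

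\subsection{The Hilbert setting}

Let $H$ be a real Hilbert space with orthonormal basis $(e_k)_{k\ge1}$ and write $x_k=\ip{x}{e_k}$. Let $H_J$ be the span of $e_1,\dots,e_J$ and $H_0=\bigcup_{J\ge1} H_J$. We fix $\lambda_1\ge\lambda_2\ge\dots>0$ with $\sum\lambda_k<\infty$ and set
\[
|v|^2=\sum v_k^2/\lambda_k,\qquad |v|_*^2=\sum\lambda_kv_k^2 .
\]
The norm of $H$ and operator norms are both denoted $\|\cdot\|$. Note that $\|v\|^2\le\lambda_1|v|^2$. For a measure $\eta$ we write $\eta(f)=\int f\,d\eta$ and $\|f\|_\eta^2=\eta(f^2)$. The bounded continuous functions on $H$ form the space $C_b$. The smooth functions of finitely many coordinates which are bounded with all their derivatives form the space $\mathcal C$. The observations $X_1,\dots,X_n$ are independent with law $\mu$.

\section{Local covariance operators and neighbourhood graphs}

Put $r=h^2$ and $q=q(x,y)=r-\|y-x\|^2$. For $m=0,1,2$ let
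\[
F_m(x)=F_m(x,r)=\int_{\{q\ge0\}}q^m\,\mu(dy).
\]
Thus $F_0$ is the small ball probability, and $\partial_rF_m=mF_{m-1}$ for $m=1,2$.

\begin{proposition}\label{exact}
If $\mu$ charges no sphere, then $\int_{\{q\ge0\}}(y-x)\,\mu(dy)=\frac12\nabla F_1(x)$, and the local covariance operator with uniform kernel is
\begin{equation}\label{lco}
\int_{\{q\ge0\}}(y-x)\otimes(y-x)\,\mu(dy)=\tfrac12F_1(x)\,I+\tfrac18\nabla^2F_2(x).
\end{equation}
\end{proposition}

This follows by differentiating under the integral, since $\partial_vq=2\ip{y-x}{v}$. The two terms of (\ref{lco}) are exact versions of the terms $v(h)I$ and $w(h)\mathcal R$ in Theorem 1 of Mas (2007). They suggest that a step from $x$ to a random point of its ball is a step of a diffusion, of duration
\[
t(x)=\frac{F_1(x)}{2F_0(x)} .
\]
In the notation of that paper $t(x)\sim h\rho(h)$, where $\rho$ is the auxiliary function of the small ball probability. Averaging $t(x)$ with weight $F_0\,d\mu$ gives our unit of time,
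\[
t_h=\tfrac12\,\E\big(h^2-\|X_1-X_2\|^2\ \big|\ \|X_1-X_2\|\le h\big).
\]
In $\mathbb{R}^d$ it would be equivalent to $h^2/(d+2)$. Here it will be $o(h^2)$.

Let $K$ be a kernel and $k_h(x,y)=K(\|x-y\|/h)$. Set $F(x)=\int k_h(x,y)\mu(dy)$ and $\bar F=\mu(F)$. The law of an edge and its marginal are
\[
\pi_h=k_h\,\mu\otimes\mu/\bar F,\qquad \nu_h=F\mu/\bar F .
\]

\begin{definition}
The theoretical local averaging operator is the selfadjoint contraction of $L^2(\nu_h)$ given by
\[
P_hf(x)=\frac1{F(x)}\int k_h(x,y)f(y)\,\mu(dy).
\]
The neighbourhood graph has weights $W_{ij}=k_h(X_i,X_j)1_{\{i\ne j\}}$, degrees $d_i=\sum_jW_{ij}$ and stationary measure $\hat\nu_n=\sum d_i\delta_{X_i}/\sum d_i$. Let $D=\mathrm{diag}(d_i)$ and $\gamma>0$. The empirical eigenelements are the solutions of
\[
W\hat\varphi_j=\hat\ell_j\,(D+\gamma I)\hat\varphi_j,\qquad \hat\ell_0\ge\hat\ell_1\ge\cdots
\]
The $\hat\varphi_j$ are taken orthogonal for $D+\gamma I$, and of norm one in $L^2(\hat\nu_n)$ when $\hat\ell_j\neq0$.
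\end{definition}

The numbers $1-\hat\ell_j$ are the eigenvalues of the regularized Laplacian of Chaudhuri, Chung and Tsiatas (2012) and Qin and Rohe (2013). Without $\gamma$, each isolated edge would contribute a zero eigenvalue.

\section{Intermezzo about the square of a measure}

Consider a law of the form
\begin{equation}\label{law}
\mu\propto e^{-V}\mu_0,\qquad \mu_0=\bigotimes_kp_k(x_k)\,dx_k .
\end{equation}
Although $\mu$ has no density, it has a natural square, the probability measure
\[
\nu\propto e^{-2V}\nu_0,\qquad \nu_0=\bigotimes_k\frac{p_k(x_k)^2}{\int p_k^2}\,dx_k .
\]
The square of $N(0,\Gamma)$ is $N(0,\Gamma/2)$, and these two laws are mutually singular. For $\phi\in\mathcal C$ let
\[
\cE(\phi)=\tfrac12\int\|\nabla\phi\|^2\,d\nu .
\]

\begin{proposition}\label{limit}
Under Assumption $\mathbf A_1$ below, $\cE$ is closable in $L^2(\nu)$. The nonnegative operator $-L$ associated with its closure has an orthonormal basis of eigenfunctions $\varphi_j$, with eigenvalues $0=\kappa_0<\kappa_1\le\kappa_2\le\dots\to\infty$.
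\end{proposition}

When $V$ has a Lipschitz gradient, $L$ acts on $\mathcal C$ by
\[
L=\sum_k\big(\tfrac12\partial_k^2+\tau_k\partial_k\big),\qquad \tau_k(x)=\frac{p_k'}{p_k}(x_k)-\partial_kV(x).
\]
For $V=0$, $\tau$ is the vector that appears in the operator $\mathcal R$ of Mas (2007). We denote by $(Y_s)_{s\ge0}$ the stationary Markov process with law $\nu$ and semigroup $e^{sL}$. It corresponds to the equation $dY=\tau(Y)\,ds+dB$, with $B$ a cylindrical Brownian motion; see Albeverio and R\"ockner (1991).

\section{Main results}

\subsection{The theoretical operator}

\noindent\textbf{Assumption $\mathbf A_1$:} \textit{The law $\mu$ is given by (\ref{law}). The function $V$ is uniformly continuous on $H$. The $p_k$ are positive centred $C^2$ densities and, for some $0<a\le b<\infty$,}
\[
a/\lambda_k\le-(\log p_k)''\le b/\lambda_k .
\]

\noindent\textbf{Assumption $\mathbf A_2$:} \textit{The kernel $K$ is continuous and nonincreasing on $[0,1]$, vanishes on $(1,\infty)$, and $K(1)=1$.}\medskip

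The function $V$ may be unbounded and nonconvex. Hence $\mu$ may have dependent scores and several modes.

\begin{theorem}\label{pop}
Assume $\mathbf A_1$ and $\mathbf A_2$, and let $h\to0$. Then $\nu_h\to\nu$ weakly. For each $j$ and small $h$, the top of the spectrum of $P_h$ consists of isolated eigenvalues $\ell_0(h)\ge\dots\ge\ell_j(h)$, counted with multiplicity, and
\[
\frac{1-\ell_j(h)}{t_h}\to\kappa_j .
\]
Let $\varphi_{j,h}$ be corresponding orthonormal eigenfunctions. For each eigenvalue $\kappa$ of $-L$ and each $\phi\in C_b$,
\[
\sum_{j:\kappa_j=\kappa}\nu_h(\varphi_{j,h}\phi)^2\to\sum_{j:\kappa_j=\kappa}\nu(\varphi_j\phi)^2 .
\]
\end{theorem}

\subsection{Convergence of the graph}

The sample size needed is governed by the small ball probability at the end of a typical edge, through
\[
\mathcal I(h)=\int\log(1/F)\,d\nu_h .
\]

\noindent\textbf{Assumption $\mathbf A_3$:} \textit{As $n\to\infty$, $h\to0$, $\gamma\le n$ and $\gamma t_h^2/\log n\to\infty$.}

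\begin{theorem}\label{emp}
Assume $\mathbf A_1$, $\mathbf A_2$ and $\mathbf A_3$.

(i) Suppose that $\liminf\log(n/\gamma)/\mathcal I(h)>1$. Then, for all $j$, $\kappa$ and $\phi\in C_b$, in probability,
\[
\frac{1-\hat\ell_j}{t_h}\to\kappa_j,\qquad\hat\nu_n(\phi)\to\nu(\phi),\qquad
\sum_{j:\kappa_j=\kappa}\hat\nu_n(\hat\varphi_j\phi)^2\to\sum_{j:\kappa_j=\kappa}\nu(\varphi_j\phi)^2 .
\]

(ii) Suppose that $\limsup\log(n/\gamma)/\mathcal I(h)<1$. Then $(1-\hat\ell_0)/t_h\to\infty$ in probability.
\end{theorem}

\begin{remark}\label{choice}
Lemma \ref{degree} shows that $\log(1/t_h)=o(\mathcal I(h))$. If $\liminf\log n/\mathcal I(h)>1$, part (i) therefore applies with $\gamma=t_h^{-2}\log^2n$, or with $\gamma=n^\delta$ for small $\delta$. If $\limsup\log n/\mathcal I(h)<1$, convergence fails for every $\gamma$ allowed by $\mathbf A_3$. The threshold is thus $\log n=\mathcal I(h)$.
\end{remark}

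\begin{remark}
If $\kappa_j$ is simple and signs are suitably chosen, (i) gives $\|\hat\varphi_j-\phi\|_{\hat\nu_n}\to\|\varphi_j-\phi\|_\nu$ for all $\phi\in C_b$. This is convergence of the eigenvector in mean square, each vertex being weighted by its degree.
\end{remark}

The next statement involves no regularization. Let $(Z_l)_{l\ge0}$ be the random walk on $\{X_1,\dots,X_n\}$ with transition probabilities $W_{ij}/d_i$, started from $\hat\nu_n$.

\begin{theorem}\label{walk}
Assume $\mathbf A_1$, $\mathbf A_2$, $h\to0$ and $\liminf\log n/\mathcal I(h)>1$. For $0=s_0<\dots<s_m$ and $\phi_0,\dots,\phi_m\in C_b$, in probability,
\[
\E\Big(\prod_i\phi_i(Z_{\lfloor s_i/t_h\rfloor})\,\Big|\,X_1,\dots,X_n\Big)\to\E\prod_i\phi_i(Y_{s_i}).
\]
\end{theorem}

\begin{example}
(Gauss) Let $\mu=N(0,\Gamma)$ with $\Gamma e_k=\lambda_ke_k$. The $\kappa_j$ are the finite sums $\sum n_k/\lambda_k$ with integers $n_k\ge0$, and the $\varphi_j$ are products of Hermite polynomials. If $\lambda_1>\lambda_2$, the eigenvector $\hat\varphi_1$ converges to the first principal component $\sqrt{2/\lambda_1}\,x_1$.
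\end{example}

\begin{example}
(Mixtures and bridges) A finite mixture of laws $N(\Gamma m_i,\Gamma)$ with $m_i\in H$ satisfies $\mathbf A_1$ with $V$ Lipschitz. So does a law with density proportional to $\exp(-\int_0^1U(x(u))du)$ with respect to the Brownian bridge, when $U$ is Lipschitz.
\end{example}

\begin{corollary}\label{bm}
Let $\mu$ be the Wiener measure on $L^2[0,1]$ and assume $\mathbf A_2$. Then
\[
t_h\sim2h^4,\qquad\mathcal I(h)\sim c_*h^{-2},\qquad c_*=\frac{2\sqrt2-1}{8}=0.2285\ldots
\]
Suppose that $h^2\log n\to c\in(0,\infty)$ and take $\gamma=\log^6n$.

If $c>c_*$, the $(1-\hat\ell_j)/(2h^4)$ converge in probability to the numbers $\pi^2\sum n_k(k-\frac12)^2$, arranged in increasing order. The walk converges, in the sense of Theorem \ref{walk}, to the stationary solution of
\[
\partial_sY=\partial_u^2Y+\xi,\qquad Y(s,0)=\partial_uY(s,1)=0,
\]
where $\xi$ is space-time white noise. If $c<c_*$, the rescaled eigenvalues tend to infinity. If $c<1/4$, the proportion of isolated vertices tends to one.
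\end{corollary}

For $c_*<c<1/4$ the spectrum is thus carried by a vanishing fraction of the sample. This is an extreme form of the hubness described by Radovanovi\'c, Nanopoulos and Ivanovi\'c (2010).

\subsection{Conclusion and perspectives}

The scalar leading term found by Mas (2007) is the covariance of a white noise, and his vector $\tau$ is the drift which goes with it. The neighbourhood graph estimates the spectral decomposition of the resulting diffusion, which is a nonlinear PCA.

Several questions remain. We give no rates of convergence and no tightness in path space. We do not control the eigenvectors with equal weights on all vertices. We treat neither the other normalizations of Coifman and Lafon (2006) nor norms which are not Hilbertian.

\section{Mathematical derivations}

Constants $C,c>0$ do not depend on $h$ or $n$, and $z$ stands for $y-x$. The main difficulty is compactness. We smooth a function with the kernel $q_+$, as Burago, Ivanov and Kurylev (2014) do on manifolds. The gradient of the result is controlled by the local covariance operator, with a factor $t(x)^{-1/2}$ which is unbounded in $x$. Concavity in the centre and the radius jointly shows that this factor has very light tails, and Gaussian isoperimetry then absorbs it.

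\subsection{Preliminary material}

Under $\mu_0$ and $\nu_0$ the norm has Gaussian tails (Fact 3 below), while $|V(x)|\le C(1+\|x\|)$. So $\mu$ and $\nu$ are well defined. They have full support and charge no sphere and no hyperplane.

\begin{lemma}\label{weak}
The measure $\nu_0$ is carried by $H$, and $\nu_h\to\nu$ weakly.
\end{lemma}

\begin{proof}
Let $(x,y)$ have law $\mu_0\otimes\mu_0$. Given $z$, the $x_k$ are independent with densities proportional to $p_k(s)p_k(s+z_k)$. Since $p_k(s+z_k)/p_k(s)$ is monotone in $s$, this law lies stochastically between the laws with densities proportional to $p_k(s)^2$ and $p_k(s+z_k)^2$. The quantile transform therefore maps $x_k$ to a variable $u_k$ with density proportional to $p_k^2$ and $|u_k-x_k|\le|z_k|$. Then $u$ has law $\nu_0$, is independent of $z$, and $\|u-x\|\le\|z\|$.

On $\{\|z\|\le h\}$ we have $e^{-V(x)-V(y)}=(1+o(1))e^{-2V(u)}$ uniformly, and $\phi(x)=\phi(u)+O(h)$ for bounded Lipschitz $\phi$. By independence the factor $\E K(\|z\|/h)$ cancels in $\nu_h(\phi)$, which tends to $\nu(\phi)$.
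\end{proof}

We use the notion of convergence of Kuwae and Shioya (2003). Let $\mathcal B$ be the set of bounded Borel functions which are continuous $\nu$-almost everywhere. Along a sequence $h\to0$, say that $f_h\in L^2(\nu_h)$ \emph{converges strongly} to $f\in L^2(\nu)$ if for each $\delta>0$ some $\phi\in\mathcal B$ satisfies
\[
\|f-\phi\|_\nu\le\delta,\qquad\limsup\|f_h-\phi\|_{\nu_h}\le\delta .
\]
By Lemma \ref{weak} one may take $\phi\in\mathcal C$. Strong convergence is preserved by sums and by multiplication by elements of $\mathcal B$, and it implies the convergence of inner products.

Let $\mathcal T$ be the set of $C^1$ functions on $H$ with bounded support and bounded gradient.

\begin{lemma}\label{sobolev}
The form $\cE$ is closable, and its closure vanishes only on constants. Let $f\in L^2(\nu)$ and $G\in L^2(\nu;H)$ satisfy
\begin{equation}\label{ibp}
\int G_k\psi\,d\nu_0=-\int f\Big(\partial_k\psi+2\frac{p_k'}{p_k}\psi\Big)d\nu_0\qquad(k\ge1,\ \psi\in\mathcal T).
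\end{equation}
Then $f$ belongs to the domain of the closure and $\cE(f)=\frac12\int\|G\|^2d\nu$.
\end{lemma}

\begin{proof}
The measures $\nu$ and $\nu_0$ are comparable on bounded sets. So (\ref{ibp}), which holds for $(\phi,\nabla\phi)$ with $\phi\in\mathcal C$, passes to limits in $L^2(\nu)$. This gives closability. If $G=0$, then $f$ depends on no single coordinate and is constant by the zero-one law.

For the last claim we multiply $f$ by a smooth cutoff in $\|x\|/R$ and let $R\to\infty$. This reduces to the case where $f$ and $G$ vanish outside a ball of radius $R$. Then (\ref{ibp}) also holds for $\psi\in\mathcal C$. Hence $f_J=\nu_0(f\,|\,x_1,\dots,x_J)$ is a Sobolev function on $H_J$, supported in the ball of radius $R$, with $\partial_kf_J=\nu_0(G_k\,|\,x_1,\dots,x_J)$ for $k\le J$. On that ball $\nu_0(e^{-2V}|\,x_1,\dots,x_J)\le C_R$, uniformly in $J$. So $f_J$ is in the domain, by mollification, and $(f_J,\nabla f_J)$ is bounded in $L^2(\nu)$. It converges to $(f,G)$ in $L^2(\nu_0)$, hence weakly in $L^2(\nu)$. The graph of the closed gradient is weakly closed.
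\end{proof}

Call $\mu$ \emph{regular} if $V$ is Lipschitz and $\nabla V$ is Lipschitz with constant $a/(2\lambda_1)$. \textbf{Until the end of Section \ref{sec:local}, $\mu$ is regular and $K=1_{[0,1]}$.} For $v\in H_0$ the translate $\mu(\cdot+v)$ has density $y\mapsto e^{\Lambda_y(v)}$ with respect to $\mu$, where
\[
\Lambda_y(v)=V(y)-V(y+v)+\sum_k\log\frac{p_k(y_k+v_k)}{p_k(y_k)} .
\]
Write again $a$ and $b$ for $a/2$ and $b+a/2$. Then $\Lambda_y(v)+a|v|^2/2$ is concave in $v$ and $\Lambda_y(v)+b|v|^2/2$ is convex. We use three consequences.\medskip

\textbf{Fact 1:} The functions $\log F_m$ are jointly concave in $(x,r)$. Moreover
\begin{equation}\label{moments}
\pi_h(z_k^2)\le t_h,\qquad\pi_h(z_k^4)\le Ct_h^2 .
\end{equation}
Indeed $\mu$ is the weak limit of the log-concave laws on $H_J$ with densities proportional to $e^{-V}\prod_{k\le J}p_k$, and $q$ is concave in $(x,y,r)$. So the first claim follows from Pr\'ekopa (1973). The same holds for the law of $X_2-X_1$. Its function $F_2$ is even and log-concave, hence maximal at $0$, and (\ref{lco}) at $0$ gives the first bound. The second follows from the equivalence of moments for the log-concave variable $z_k$ (Borell (1974)).\medskip

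\textbf{Fact 2:} The function $v\mapsto\log F_m(x+v)+b|v|^2/2$ is convex on $\{|v|<\infty\}$. For fixed $k$, uniformly in $x$,
\begin{equation}\label{score}
\partial_k\log F_m(x)=\tau_k(x)+O(h).
\end{equation}
Indeed $F_m(x+v)=\int_{\{q\ge0\}}q^me^{\Lambda_y(v)}\mu(dy)$ for $v\in H_0$. Convexity follows from H\"older's inequality and continuity. Differentiating shows that $\partial_k\log F_m(x)$ is an average of the Lipschitz function $\tau_k$ over the ball.\medskip

\textbf{Fact 3:} Let $\eta\propto\omega(x)e^{-\|x-x_0\|^2/2\sigma^2}\mu(dx)$ be a probability, with $\omega$ bounded and log-concave and $0<\sigma\le\infty$. Let $g$ be Borel and locally Lipschitz on each $x+H_J$. Put
\[
Ng=\sup\{|\partial_vg|:v\in H_0,\ a|v|^2+\|v\|^2/\sigma^2\le1\}.
\]
Then
\begin{equation}\label{iso}
\int_{\mathbb{R}}\mathcal U\big(\eta(g>s)\big)\,ds\le\int Ng\,d\eta .
\end{equation}
Here $\mathcal U$ is the Gaussian isoperimetric function, so $\mathcal U(1-p)=\mathcal U(p)\ge cp\sqrt{\log(1/p)}$ for $p\le1/2$.

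Indeed, given $(x_k)_{k>J}$, the law $\eta$ has a log-concave density with respect to the standard Gaussian measure of $H_J$ for the norm above. For such laws (\ref{iso}) is the isoperimetric inequality of Bakry and Ledoux (1996), combined with the co-area formula. Since $\eta\ll\mu_0$, the tail $\sigma$-field is trivial for $\eta$. The conditional probabilities of $\{g>s\}$ thus converge to $\eta(g>s)$ as $J\to\infty$, and Fatou's lemma gives (\ref{iso}).

Two standard consequences are, with $\bar g$ a median,
\begin{equation}\label{cheeger}
\int|g-\bar g|\,d\eta\le C\int Ng\,d\eta
\end{equation}
and, for $\eta=\nu_h$ and $|\nabla g|_*\le A$,
\begin{equation}\label{conc}
\nu_h(|g-\bar g|>s)\le2\exp(-as^2/2A^2).
\end{equation}

\subsection{Estimates on the local covariance operator}\label{sec:local}

Set
\[
\theta=\partial_r\log F_2=\frac{2F_1}{F_2},\qquad\eps=1-\frac{F_0F_2}{2F_1^2}.
\]
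Direct computation gives
\begin{equation}\label{theta}
\partial_r(1/\theta)=\eps,\qquad 1/t(x)=2(1-\eps)\theta .
\end{equation}
We have $\eps\ge0$ by Fact 1 and $\eps\le1/2$ by the Cauchy--Schwarz inequality. Let $\E_x$ denote the expectation in $y$ under $\mu$ conditioned on $\{q\ge0\}$. The next lemma is a uniform version of de Haan's condition for the class $\Gamma$; compare Mas (2012).

\begin{lemma}\label{gamma}
For each $R$, $\eps_R(h):=\sup\{\eps(x,s):\|x\|\le R,\ 0<s\le h^2\}\to0$.
\end{lemma}

\begin{proof}
Fix $J$ and condition further on $(y_k)_{k>J}$. Then $(z_1,\dots,z_J)$ lies in a centred Euclidean ball of radius at most $h$. Its density is within a factor $1+O(h)$ of the uniform one, uniformly in $\|x\|\le R$. Under the uniform law $q$ is a multiple of a Beta$(1,J/2)$ variable, so that $\E q^2=2\frac{J+2}{J+4}(\E q)^2$. By Jensen's inequality,
\[
1-\eps=\frac{\E_xq^2}{2(\E_xq)^2}\ge(1-O(h))\frac{J+2}{J+4},
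\]
and $J$ is arbitrary.
\end{proof}

Since $1/\theta\le r/2$ vanishes at $r=0$, (\ref{theta}) gives $t(x)\le1/\theta(x)\le\eps_R(h)h^2$ for $\|x\|\le R$. With Lemma \ref{weak} this shows $t_h=o(h^2)$. Now define
\[
w(x)=\frac{t_h}{t(x)},\qquad\beta(x)=\sqrt{t_h}\,\big(|\nabla\log F_1|_*+|\nabla\log F_2|_*\big).
\]

\begin{lemma}\label{scale}
There are $C$ and $M_h\to\infty$ such that, for small $h$ and all $s>0$,
\begin{equation}\label{tail}
\nu_h(w+\beta^2>C+s)\le4e^{-M_hs}.
\end{equation}
Moreover $\nu_h(|w-1|+|w^{-1}-1|+\beta^2)\to0$.
\end{lemma}

\begin{proof}
\emph{Concentration of $w$.} Let $\Phi=\log F_2$. Its Hessian in $(x,r)$ is nonpositive, so by Fact 2
\[
(\partial_v\theta)^2\le|\partial_v^2\Phi|\,|\partial_r^2\Phi|\le b|v|^2\eps\theta^2 .
\]
That is, $|\nabla\log\theta|_*\le\sqrt{b\eps}$. Let $\bar\theta$ be a median of $\theta$ under $\nu_h$. By (\ref{cheeger}) and Lemmas \ref{weak} and \ref{gamma}, $\theta/\bar\theta\to1$ and $\eps\to0$ in probability. By (\ref{conc}), $\bar\theta/\theta$ is bounded in $L^2(\nu_h)$. Hence $2\bar\theta\,t(x)\to1$ in $L^1(\nu_h)$. As $t_h=\int t(x)\,d\nu_h$, we get $2\bar\theta t_h\to1$ and $\nu_h(|w^{-1}-1|)\to0$. Also $w\le2\theta/\bar\theta$ for small $h$.

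\emph{Tail of $w$.} Choose $R$ so that, for small $h$, the closed set
\begin{equation}\label{good}
\mathcal G=\{x:\|x\|\le R,\ \bar\theta/2\le\theta(x)\le2\bar\theta\}
\end{equation}
has $\nu_h$-measure greater than $1/2$. Fix $M$, put $\delta=M/\bar\theta$ and let $x\in\mathcal G$. For small $h$ we have $\delta\le2M\eps_R(h)r<r$ and
\[
\frac1{\theta(x,r-\delta)}\ge\frac1{2\bar\theta}-\eps_R(h)\delta\ge\frac1{3\bar\theta}.
\]
For $|v|<\infty$ let $A=\Phi(x,r-\delta)+\partial_v\Phi(x,r-\delta)$. Joint concavity and Fact 2 give respectively
\[
\Phi(x+v,r)\le A+3\bar\theta\delta,\qquad\Phi(x+v,r-\delta)\ge A-b|v|^2/2 .
\]
By concavity in $r$, the difference of the left sides is at least $\delta\,\theta(x+v,r)$. Therefore
\[
\theta(x+v)/\bar\theta\le3+b|v|^2/(2M).
\]
The distance $\inf\{|v|:y-v\in\mathcal G\}$ is a Borel function of $y$, with median zero, and it is $1$-Lipschitz for $|\cdot|$. Applying (\ref{conc}) to its truncations yields
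\[
\nu_h(\theta/\bar\theta>3+s)\le2e^{-aMs/b}.
\]
This holds for every $M$ once $h$ is small enough.

\emph{The function $\beta$.} Let $m\in\{1,2\}$. We have $\partial_k\log F_1=2\E_xz_k/\E_xq$ and $\partial_k\log F_2=4\E_x(qz_k)/\E_xq^2$, with $\E_xq=2t(x)$. Hence
\[
t_h\sum_{k>J}\lambda_k(\partial_k\log F_m)^2\le4w^2\sum_{k>J}\lambda_k\frac{\E_xz_k^2}{t_h}.
\]
By (\ref{moments}) the last sum has $\nu_h$-mean at most $\sum_{k>J}\lambda_k$. The terms $k\le J$ tend to zero in probability by (\ref{score}). So $\beta\to0$ in probability. By Facts 1 and 2, $\beta$ is $2b\sqrt{t_h}$-Lipschitz for $|\cdot|$. Then (\ref{conc}) gives $\nu_h(\beta^2>1+s)\le2e^{-cs/t_h}$.

This proves (\ref{tail}), which turns the convergences in probability into convergences in mean.
\end{proof}

For bounded Borel $f$ let
\[
Qf(x)=\frac{\E_x(qf(y))}{\E_xq},\qquad s_f(x)^2=\frac{\E_x(f(y)-P_hf(x))^2}{t_h}.
\]

\begin{lemma}\label{grad}
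The function $Qf$ is $C^1$, $|Qf-P_hf|\le\sqrt{t_h}\,s_f$, and
\[
|\partial_vQf|\le\big(\sqrt w\,\|v\|+\beta|v|\big)s_f\qquad(v\in H_0).
\]
\end{lemma}

\begin{proof}
Since $\eps\ge0$, the variance of $q/\E_xq$ is at most one. This gives the first bound. Differentiation under the integral gives
\[
t(x)\,\partial_vQf=\E_x\big[\ip{z}{v}(f(y)-P_hf(x))\big]+\E_x\ip{z}{v}\,(P_hf-Qf).
\]
By Proposition \ref{exact}, $\E_x\ip{z}{v}=t(x)\partial_v\log F_1$. By Fact 1, $\partial_v^2F_2\le F_2(\partial_v\log F_2)^2$ and $F_2\le8F_0t(x)^2$. So (\ref{lco}) yields
\begin{equation}\label{covbound}
\E_x\ip{z}{v}^2\le t(x)\|v\|^2+t(x)^2(\partial_v\log F_2)^2 .
\end{equation}
The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\begin{lemma}\label{compact}
Let each $f_h$ be bounded, with $\|f_h\|_{\nu_h}+\|s_{f_h}\|_{\nu_h}\le C$. Then $Qf_h$ converges strongly along a subsequence.
\end{lemma}

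\begin{proof}
Write $g=Qf_h$ and $s_f=s_{f_h}$. By Lemma \ref{grad}, $\|g\|_{\nu_h}\le C$ and $|\nabla g|_*\le C(w+\beta^2)^{1/2}s_f$.

\emph{Large values.} Let $\alpha_l=\nu_h(|g|>2^l)$, so that $\sum_{l\ge0}4^l\alpha_l\le C$. Let $b_l^2$ be the integral of $s_f^2$ over $\{2^l<|g|<2^{l+1}\}$, so that $\sum b_l^2\le C$. By (\ref{tail}),
\[
\int_{\{|g|>2^l\}}(w+\beta^2)\,d\nu_h\le C\alpha_l\big(1+M_h^{-1}\log(1/\alpha_l)\big).
\]
Apply (\ref{iso}) to $\nu_h$ and $\min(\max(|g|,2^l),2^{l+1})$. For large $l$ with $\alpha_l>0$ we get
\[
2^l\alpha_{l+1}\sqrt{\log(1/\alpha_l)}\le Cb_l\sqrt{\alpha_l}\,\big(1+M_h^{-1}\log(1/\alpha_l)\big)^{1/2}.
\]
Also $\log(1/\alpha_l)\ge l$ for large $l$. Multiply by $2^l$, sum, and use the Cauchy--Schwarz inequality:
\begin{equation}\label{ui}
\int_{\{|g|>2^{l_0+1}\}}g^2d\nu_h\le16\sum_{l\ge l_0}4^l\alpha_{l+1}\le C\big(l_0^{-1}+M_h^{-1}\big)^{1/2}.
\end{equation}

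\emph{Oscillations.} Fix $\sigma>0$. Choose finitely many distinct points $c_i$ whose open $\sigma$-balls cover a set of $\nu$-measure greater than $1-\sigma$. Let $O_i$ be the set of points of the $i$th ball which are strictly closer to $c_i$ than to the other centres. These sets are convex and disjoint, and $1_{O_i}\in\mathcal B$. Apply (\ref{cheeger}) with $\omega=1_{O_i}F_0$ and $x_0=c_i$. On $O_i$ the Gaussian factor lies in $[e^{-1/2},1]$, and $Ng\le(\sigma\sqrt w+\beta/\sqrt a)s_f$. So there are numbers $g_i$ with
\[
\sum_i\int_{O_i}|g-g_i|\,d\nu_h\le C\int(\sigma\sqrt w+\beta)s_f\,d\nu_h\le C\sigma+o(1),
\]
where $C$ does not depend on $\sigma$.

Truncate $g$ and the $g_i$ at $\pm T$. The truncated $g$ is then within squared $L^2(\nu_h)$-distance $2T(C+T)\sigma+o(1)$ of the truncated $\sum g_i1_{O_i}$. The coefficients of this step function converge along a subsequence. Given $\delta>0$, choose first $T$ by (\ref{ui}) and then $\sigma$. We obtain a subsequence and a fixed $\phi_\delta\in\mathcal B$ with $\limsup\|g-\phi_\delta\|_{\nu_h}\le\delta$. Take a diagonal subsequence over $\delta=1/m$. By Lemma \ref{weak} the $\phi_{1/m}$ form a Cauchy sequence in $L^2(\nu)$, and $g$ converges strongly to its limit.
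\end{proof}

\subsection{Proof of the results on the theoretical operator}

We return to general $V$ and $K$. A uniformly continuous $V$ satisfies $|V(x)-V(y)|\le1+C\|x-y\|$. It is thus at bounded distance from the Lipschitz function $V_1(x)=\inf_y(V(y)+C\|x-y\|)$. Its Lasry--Lions regularization
\[
\tilde V(x)=\sup_u\inf_y\Big(V_1(y)+\frac\delta4\|y-u\|^2-\frac\delta2\|u-x\|^2\Big)
\]
is Lipschitz, is at bounded distance from $V_1$, and has a $\delta$-Lipschitz gradient (Attouch and Az\'e (1993)). For small $\delta$ the law $\tilde\mu\propto e^{-\tilde V}\mu_0$ is regular. Tildes refer to $\tilde\mu$ and the uniform kernel. From now on $F_m$, $\theta$, $\eps$, $t(x)$, $w$, $\beta$, $\E_x$, $Q$ and $s_f$ also refer to $\tilde\mu$.

The function $\varrho=d\nu/d\tilde\nu$ has a bounded, uniformly continuous logarithm. Since $\tilde\pi_h(q)=2\tilde t_h=o(h^2)$, we have $k_h\to1$ in $\tilde\pi_h$-probability. Consequently
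\begin{equation}\label{compare}
\frac{d\pi_h}{d\tilde\pi_h}=(1+o(1))\,k_h(x,y)\varrho(x),\qquad1\le k_h\le K(0),
\end{equation}
on the support of $\tilde\pi_h$, with a uniform $o(1)$. In particular strong convergence means the same for $\nu_h$ and for $\tilde\nu_h$. By Lemma \ref{scale}, $t_h\sim\int t(x)\varrho\,d\tilde\nu_h\sim\tilde t_h$. Define
\[
\cE_h(f)=\frac{\|f\|_{\nu_h}^2-\|P_hf\|_{\nu_h}^2}{2t_h}=\frac1{2t_h}\min_g\int(f(y)-g(x))^2d\pi_h .
\]
The minimum is attained at $g=P_hf$. Taking $g=f$ gives $\cE_h(f)\le\ip{f}{(I-P_h)f}_{\nu_h}/t_h$.

\begin{proposition}\label{mosco}
(i) Suppose that $\|f_h\|_{\nu_h}$ and $\cE_h(f_h)$ are bounded. Along a subsequence, $f_h$ and $P_hf_h$ converge strongly to the same $f$. Whenever $f_h$ converges strongly to $f$, the function $f$ is in the domain of $\cE$ and $\cE(f)\le\liminf\cE_h(f_h)$.

(ii) For $\phi\in\mathcal C$, $\limsup\ip{\phi}{(I-P_h)\phi}_{\nu_h}/t_h\le\cE(\phi)$.
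\end{proposition}

\begin{proof}
(i) Changing $f_h$ by at most $t_h$ in norm, we may assume that each $f_h$ is bounded. We may also assume that $\cE_h(f_h)$ tends to its lower limit $E$. By (\ref{compare}),
\begin{equation}\label{energy}
\limsup\int\varrho\,s_{f_h}^2\,d\tilde\nu_h\le2E .
\end{equation}
By Lemma \ref{compact}, $g_h=Qf_h$ converges strongly to some $f$ along a subsequence. In $L^2(\pi_h)$ the functions $g_h(x)$, $f_h(y)$ and $P_hf_h(x)$ are within $O(\sqrt{t_h})$ of each other. For $\phi\in\mathcal C$, $\phi(x)$ and $\phi(y)$ are within $O(h)$. Both marginals of $\pi_h$ equal $\nu_h$, so $f_h$ and $P_hf_h$ converge strongly to $f$.

Let $\psi=\sum_{k\le J}\psi_ke_k$ with $\psi_k\in\mathcal T$. Integration by parts and (\ref{score}) give
\begin{align*}
\int\ip{\nabla g_h}{\psi}\,d\tilde\nu_h&=-\sum_k\int g_h\big(\partial_k\psi_k+(\tilde\tau_k+\partial_k\log F_0)\psi_k\big)d\tilde\nu_h\\
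&\to-\sum_k\int f\,(\partial_k\psi_k+2\tilde\tau_k\psi_k)\,d\tilde\nu .
\end{align*}
By Lemma \ref{grad} the left side is at most $\int(\sqrt w\|\psi\|+\beta|\psi|)s_{f_h}d\tilde\nu_h$ in absolute value. By Lemma \ref{scale} and (\ref{energy}), the limit is therefore bounded by $(2E\int\|\psi\|^2\varrho^{-1}d\tilde\nu)^{1/2}$. The Riesz theorem writes it as $\int\ip{G}{\psi}d\tilde\nu$, with $\int\|G\|^2d\nu\le2E$. Replacing $\psi$ by $e^{2\tilde V}\psi$ gives (\ref{ibp}), and Lemma \ref{sobolev} applies.

(ii) The quantity under study is $\int(\phi(y)-\phi(x))^2d\pi_h/(2t_h)$. By (\ref{moments}), $(\phi(y)-\phi(x))^2/t_h$ is bounded in $L^2(\tilde\pi_h)$. We may therefore replace $d\pi_h$ by $\varrho(x)d\tilde\pi_h$, replace $\phi(y)-\phi(x)$ by $\ip{\nabla\phi(x)}{z}$, and restrict to $\|x\|\le R$. The errors vanish as $h\to0$ and then $R\to\infty$. On that ball, (\ref{covbound}) and (\ref{score}) give
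\[
\E_x\ip{\nabla\phi(x)}{z}^2\le t(x)\big(\|\nabla\phi(x)\|^2+O(h^2)\big).
\]
Lemmas \ref{weak} and \ref{scale} complete the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{limit}]
By Lemma \ref{sobolev}, it remains to show that a sequence $\phi_m\in\mathcal C$ with $\|\phi_m\|_\nu+\cE(\phi_m)\le C$ has a convergent subsequence in $L^2(\nu)$. Let $(\psi_l)_{l\ge0}\subset\mathcal C$ be dense in $L^2(\nu)$, with $\psi_0=0$. Choose $h_m\to0$ so that $\cE_{h_m}(\phi_m)\le C+1$ and so that, for $l\le m$, the norms of $\phi_m-\psi_l$ in $L^2(\nu_{h_m})$ and $L^2(\nu)$ differ by at most $1/m$. A subsequence converges strongly to some $f$. Then $\|\phi_m-\psi_l\|_\nu\to\|f-\psi_l\|_\nu$ for every $l$, so $\phi_m\to f$ in $L^2(\nu)$.
\end{proof}

To prepare for the regularization we allow some killing. Let $\chi=\chi_h:H\to[0,1]$ be Borel and $S_h=\sqrt\chi\,P_h\sqrt\chi$.

\begin{proposition}\label{spec}
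(i) Suppose that $\nu_h(1-\chi)=o(t_h)$. Then the eigenvalue statement of Theorem \ref{pop} holds for $S_h$, and $(1+\inf\mathrm{spec}\,S_h)/t_h\to\infty$. Every sequence $h\to0$ has a subsequence along which the eigenfunctions of $S_h$ converge strongly to orthonormal eigenfunctions $\varphi_j$ of $-L$, with eigenvalues $\kappa_j$.

(ii) Suppose that $\nu_h(\chi)\to0$. Then $(1-\|S_h\|)/t_h\to\infty$.
\end{proposition}

\begin{proof}
All norms are those of $L^2(\nu_h)$. With $f'=\sqrt\chi f$,
\begin{equation}\label{split}
\|f\|^2-\|S_hf\|^2=\nu_h((1-\chi)f^2)+2t_h\cE_h(f')+\nu_h((1-\chi)(P_hf')^2).
\end{equation}
The first and last terms dominate $\|f-f'\|^2$ and $\|P_hf'-S_hf\|^2$. So Proposition \ref{mosco}(i) holds with $S_h$ in place of $P_h$, for any $\chi$.

(i) For $\phi\in\mathcal C$, $|\ip{\phi}{(P_h-S_h)\phi}|\le2\sup\phi^2\,\nu_h(1-\chi)=o(t_h)$. So Proposition \ref{mosco}(ii) holds for $S_h$ too. Let $\kappa_j^h$ be the min-max values of $(I-S_h)/t_h$. Testing on $(j+1)$-dimensional subspaces of $\mathcal C$ gives $\limsup\kappa_j^h\le\kappa_j$.

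Conversely, take orthonormal bases of nearly optimal $(j+1)$-dimensional subspaces. Since $I-S_h^2\le2(I-S_h)$, they converge strongly along a subsequence. The limits are orthonormal, and $\cE\le\liminf\kappa_j^h$ on the unit sphere of their span. Hence $\kappa_j^h\to\kappa_j$. As $\kappa_j\to\infty$, each $\kappa_j^h$ is eventually below the essential spectrum. Strong limits $\varphi_j$ of the eigenfunctions are orthonormal and satisfy $\cE(\varphi_j)\le\kappa_j$. By induction on $j$ they are eigenfunctions.

Finally suppose that $\|f_h\|=1$ and $\ip{f_h}{S_hf_h}\le-1+Ct_h$ along a sequence. Then $f_h$ and $S_hf_h$ have a common strong limit along a subsequence. This forces $\ip{f_h}{S_hf_h}\to1$, a contradiction.

(ii) Suppose that $\|f_h\|=1$ and $\|S_hf_h\|\ge1-Ct_h$ along a sequence. By (\ref{split}), $\|\sqrt\chi f_h\|\to1$. But a subsequence converges strongly, and $\|\sqrt\chi f_h\|\le\|f_h-\phi\|+o(1)$ for every $\phi\in\mathcal B$. This is a contradiction.
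\end{proof}

\noindent\textbf{Proof of Theorem \ref{pop}:} Combine Lemma \ref{weak} with Proposition \ref{spec}(i) for $\chi=1$.

\subsection{Proof of the results on the graph}

\begin{lemma}\label{degree}
We have $\log(1/t_h)=o(\mathcal I(h))$. For each $\delta>0$,
\[
\nu_h\big(|\log(1/F)-\mathcal I(h)|>\delta\,\mathcal I(h)\big)=o(t_h).
\]
\end{lemma}

\begin{proof}
Let $A=\log(1/F_0)>0$, with median $\bar A$ under $\tilde\nu_h$. By Fact 2, $0\le A(x)+\partial_vA(x)+b|v|^2/2$ for all $v\in H_0$. Hence $|\nabla A|_*^2\le2bA$, and (\ref{conc}) gives
\[
\tilde\nu_h\big(|\sqrt A-\sqrt{\bar A}|>s\big)\le2e^{-as^2/b}.
\]
Now $\log(1/F)=A+O(1)$ and $\nu_h\le C\tilde\nu_h$. So $\mathcal I(h)=\bar A+O(1+\sqrt{\bar A})$, and it suffices to prove that $\bar A/\log(1/t_h)\to\infty$.

Let $x$ belong to the set (\ref{good}). Given $0<\delta<1/2$, choose $r_0\le1$ with $\eps_R(\sqrt{r_0})\le\delta$. By (\ref{theta}), $1/\theta(x,s)\le1/\theta(x,r)+\delta(s-r)$ for $r\le s\le r_0$. Since $F_2(x,r_0)\le1$,
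\[
-\log F_2(x,r)\ge\int_r^{r_0}\theta(x,s)\,ds\ge\delta^{-1}\log\big(\delta(r_0-r)\theta(x,r)\big).
\]
Also $F_0\le\theta^2F_2$. Thus $A\ge(\delta^{-1}-2)\log\bar\theta-C_\delta$ on a set of measure greater than $1/2$. Finally $\log\bar\theta\sim\log(1/t_h)$, and $\delta$ is arbitrary.
\end{proof}

The approximation of integral operators by random matrices was studied by Koltchinskii and Gin\'e (2000). We need a bound in operator norm with leading constant one.

\begin{lemma}\label{sample}
Let $m$ be a symmetric kernel with $|m|\le B$ and $\sup_x\int m(x,y)^2\mu(dy)\le B$, where $B\le n/\log n$. Let $T$ be its operator on $L^2(\mu)$, and $M_{ij}=n^{-1}m(X_i,X_j)1_{\{i\ne j\}}$. Then
\[
\E(\|M\|-\|T\|)_+\le C\sqrt{B\log n/n}.
\]
\end{lemma}

\begin{proof}
Consider at most $n$ independent bounded vectors $\xi_i$ in a Hilbert space. Put $A=\sum\xi_i\otimes\xi_i$ and $\zeta^2=\log n\;\E\max\|\xi_i\|^2$. Symmetrization and the inequality of Rudelson (1999), applied in the span of the $\xi_i$, give $\E\|A-\E A\|\le C\zeta(\E\|A\|)^{1/2}$; see also Oliveira (2010). Hence $(\E\|A\|)^{1/2}\le s:=\|\E A\|^{1/2}+C\zeta$. Since $\|A\|^{1/2}\le s+\|A-\E A\|/(2s)$, we get
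\begin{equation}\label{rud}
\E\big(\|A\|^{1/2}-\|\E A\|^{1/2}\big)_+\le C\zeta .
\end{equation}

Split $\{1,\dots,n\}$ into two sets $I_1,I_2$, and let $M_{12}$ be the block $I_1\times I_2$ of $M$. Given $(X_i)_{i\in I_1}$, its columns are independent. By Bernstein's inequality, their largest squared norm has expectation at most $C(nB+B^2\log n)/n^2\le CB/n$. The conditional expectation of $M_{12}M_{12}^\top$ is $|I_2|/n^2$ times the Gram matrix of the functions $m_i=m(X_i,\cdot)$, $i\in I_1$. This Gram matrix has the same norm as $\sum_{I_1}m_i\otimes m_i$, whose expectation is $|I_1|T^2$. Apply (\ref{rud}) first to the columns and then to the $m_i$. As $\sqrt{|I_1||I_2|}\le n/2$,
\[
\E\big(\|M_{12}\|-\tfrac12\|T\|\big)_+\le C\sqrt{B\log n/n}.
\]
A uniformly random splitting separates $i\ne j$ with probability $1/2$. So $M$ is twice the average over splittings of the symmetric matrix with off-diagonal blocks $M_{12}$ and $M_{12}^\top$. That matrix has norm $\|M_{12}\|$, and convexity ends the proof.
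\end{proof}

\begin{proof}[Proof of Theorem \ref{emp}]
Put $\Delta=\sqrt{\log n/\gamma}=o(t_h)$ and $\chi=nF/(nF+\gamma)$. The isometry $f\mapsto f\sqrt{F/\bar F}$ from $L^2(\nu_h)$ onto $L^2(\mu)$ carries $S_h$ to the operator $T$ with kernel
\[
m(x,y)=\frac{n\,k_h(x,y)}{\sqrt{(nF(x)+\gamma)(nF(y)+\gamma)}} .
\]
Lemma \ref{sample} applies with $B=K(0)n/\gamma$. The $\hat\ell_j$ are the eigenvalues of the contraction $\hat M=(D+\gamma I)^{-1/2}W(D+\gamma I)^{-1/2}$. Bernstein's inequality gives
\[
\max_i\Big|\frac{d_i+\gamma}{nF(X_i)+\gamma}-1\Big|=O_P(\Delta),\qquad\text{hence}\qquad\|\hat M-M\|=O_P(\Delta).
\]

In case (ii), Lemma \ref{degree} and $\chi\le\min(1,nF/\gamma)$ give $\nu_h(\chi)\to0$. Since $\hat\ell_0\le\|S_h\|+O_P(\Delta)$, Proposition \ref{spec}(ii) proves the claim.

In case (i), Lemma \ref{degree} and $1-\chi\le\min(1,\gamma/nF)$ give $\nu_h(1-\chi)=o(t_h)$. It suffices to work along a subsequence as in Proposition \ref{spec}(i), with signs such that $\varphi_0=1$.

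\emph{Eigenvalues.} Fix $J$ with $\kappa_J<\kappa_{J+1}$. Let $(\ell_j,\psi_j)$ be the top eigenelements of $T$, with $\psi_j$ defined everywhere as $T\psi_j/\ell_j$. Bessel's inequality gives $\sum_{j\le J}\ell_j^2\psi_j(x)^2\le B$, and $\ell_J\ge1/2$ for large $n$. Let $u_j=(\psi_j(X_i)/\sqrt n)_{i\le n}$, and let $\phi\in C_b$ act on $\mathbb{R}^n$ by multiplication by the $\phi(X_i)$. Computing means and variances, we find for $j,l\le J$
\begin{equation}\label{gram}
\ip{u_j}{\phi u_l}=\mu(\psi_j\phi\psi_l)+O_P(\sqrt{B/n})\to\nu(\varphi_j\phi\varphi_l)
\end{equation}
and $\E\|Mu_j-\ell_ju_j\|^2\le B/n+n^{-2}$.

The kernel $m-\sum_{j\le J}\ell_j\psi_j\otimes\psi_j$ satisfies the assumptions of Lemma \ref{sample} with $3B$. By Proposition \ref{spec}(i), its operator has norm $\ell_{J+1}$ for large $n$. Its matrix differs from $M-\sum_{j\le J}\ell_ju_j\otimes u_j$ by a diagonal of norm at most $2B/n$. Orthonormalizing the $u_j$ gives vectors $\bar u_j=u_j+O_P(\Delta)$. Altogether
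\begin{equation}\label{decomp}
\hat M=\sum_{j\le J}\ell_j\bar u_j\otimes\bar u_j+M'+O_P(\Delta),
\end{equation}
where $M'$ is symmetric, $M'\bar u_j=0$ for $j\le J$, and $\|M'\|\le\ell_{J+1}+O_P(\Delta)$. Weyl's inequality gives $\hat\ell_j=\ell_j+o_P(t_h)$ for $j\le J$.

\emph{The stationary measure.} Conditioning on $X_1$,
\[
\E\sum_i\frac{(\sqrt{d_i}-\sqrt{nF(X_i)})^2}{n^2\bar F}\le\frac{\E|d_1-nF(X_1)|}{n\bar F}\le\int\min\Big(2,\sqrt{\frac{K(0)}{nF}}+\frac1n\Big)d\nu_h .
\]
This tends to zero, because $\nu_h(nF<\gamma)\to0$ and $\gamma\to\infty$. Also $\|\psi_0-\sqrt{F/\bar F}\|_\mu\to0$. Hence the unit vector $e=(\sqrt{d_i/\sum_ld_l})_{i\le n}$ satisfies $\|e-u_0\|\to0$ in probability. By (\ref{gram}), $\hat\nu_n(\phi)=\ip{e}{\phi e}\to\nu(\phi)$.

\emph{Eigenvectors.} Let $\hat\chi=D(D+\gamma I)^{-1}$. Let $v_j$ be the unit eigenvector of $\hat M$ positively proportional to $(D+\gamma I)^{1/2}\hat\varphi_j$. Since $\hat M\le\hat\chi\le I$ and $\hat\ell_j\to1$, we have $\|\hat\chi^{1/2}v_j-v_j\|\to0$. The unit vector $\hat\varphi_je$ is positively proportional to $\hat\chi^{1/2}v_j$. Therefore
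\[
\hat\nu_n(\hat\varphi_j\phi)=\ip{v_j}{\phi u_0}+o_P(1).
\]
Distinct values of $\kappa$ correspond to gaps of order $t_h$ in (\ref{decomp}), whereas the error is $o_P(t_h)$. By the Davis--Kahan theorem, $\sum_{j:\kappa_j=\kappa}(v_j\otimes v_j-u_j\otimes u_j)\to0$ in probability. With (\ref{gram}) this proves the last claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{walk}]
Choose $\gamma$ as in Remark \ref{choice} and keep the notation above. Let the walk survive a step from $X_i$ to $X_j$ with probability $\sqrt{\hat\chi_i\hat\chi_j}$. Put $l_i=\lfloor s_i/t_h\rfloor$. The conditional expectation in the theorem, restricted to survival up to time $l_m$, equals
\[
\ip{e}{\phi_0\hat M^{l_1}\phi_1\hat M^{l_2-l_1}\cdots\phi_me}.
\]
If $lt_h\to s>0$, then (\ref{decomp}) and $l\Delta\to0$ give
\[
\Big\|\hat M^l-\sum_{j\le J}e^{-s\kappa_j}u_j\otimes u_j\Big\|\le e^{-s\kappa_{J+1}}+o_P(1).
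\]
Use (\ref{gram}) and let $J\to\infty$. The restricted expectation converges to
\[
\nu\big(\phi_0e^{s_1L}\phi_1e^{(s_2-s_1)L}\cdots\phi_m\big)=\E\prod_i\phi_i(Y_{s_i}).
\]
Taking all $\phi_i=1$ shows that the survival probability tends to one. The restriction can therefore be removed.
\end{proof}

\begin{proof}[Proof of Corollary \ref{bm}]
Here $1/\lambda_k=\pi^2(k-\frac12)^2$, and $\Gamma^{-1}=-\partial_u^2$ with the stated boundary conditions. This identifies $Y$ and the $\kappa_j$. By the proof of Lemma \ref{degree}, we may take $K$ uniform, and it suffices to find the behaviour of $\log F$ in $\nu_h$-probability to obtain that of $\mathcal I(h)$.

Cameron and Martin (1944) give $\log\mathbb P(\|X_1\|\le h)\sim-1/(8h^2)$. Hence $\log\bar F\sim-1/(4r)$. For $c<1/4$ the mean degree $(n-1)\bar F$ thus tends to zero. The function $\log\int_0^r\bar F$ is also equivalent to $-1/(4r)$. It is concave in $r$, with derivative $1/(2t_h)$. So $1/(2t_h)\sim1/(4r^2)$, that is $t_h\sim2h^4$.

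Put $t=2h^4$. Since $\prod(1+\lambda_k/s)=\cosh(s^{-1/2})$,
\[
F(x)\le G(x):=\int e^{q/2t}\mu(dy)=\frac{e^{h^2/2t-\Sigma(x)/2}}{\sqrt{\cosh(t^{-1/2})}},\qquad\Sigma(x)=\sum\frac{x_k^2}{\lambda_k+t}.
\]
Moreover $\mu(G)=e^{h^2/2t}\cosh(h^{-2})^{-1/2}=\bar Fe^{o(h^{-2})}$. This has two consequences. First $\nu_h(G/F)=e^{o(h^{-2})}$, so $h^2\log(G/F)\to0$ in $\nu_h$-probability. Second $\nu_h\le e^{o(h^{-2})}\eta$, where $\eta=G\mu/\mu(G)$.

Under the Gaussian law $\eta$, $\Sigma$ is distributed as $\sum\lambda_k(2\lambda_k+t)^{-1}\xi_k^2$, with independent standard normal $\xi_k$. Its mean is $\tanh(h^{-2})/(4h^2)$. By Gaussian concentration for $\sqrt\Sigma$, a deviation of size $\delta h^{-2}$ has $\eta$-probability at most $2e^{-c_\delta h^{-2}}$. Hence $h^2\Sigma\to1/4$ in $\nu_h$-probability as well, and
\[
h^2\log(1/F)\to-\frac14+\frac1{2\sqrt2}+\frac18=c_* .
\]
Finally $\gamma=\log^6n$ satisfies $\mathbf A_3$, so Theorems \ref{emp} and \ref{walk} apply.
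\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{AR} Albeverio S., R\"ockner M. (1991). Stochastic differential equations in infinite dimensions: solutions via Dirichlet forms. \emph{Probab. Theory Related Fields} 89.
\bibitem{AA} Attouch H., Az\'e D. (1993). Approximation and regularization of arbitrary functions in Hilbert spaces by the Lasry--Lions method. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 10.
\bibitem{BL} Bakry D., Ledoux M. (1996). L\'evy--Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. \emph{Invent. Math.} 123.
\bibitem{BAFT} Barroso M., Ala\'{\i}z C.M., Fern\'andez \'A., Torrecilla J.L. (2023). Functional diffusion maps. arXiv:2304.14378.
\bibitem{BN} Belkin M., Niyogi P. (2003). Laplacian eigenmaps for dimensionality reduction and data representation. \emph{Neural Comput.} 15.
\bibitem{Bo} Borell C. (1974). Convex measures on locally convex spaces. \emph{Ark. Mat.} 12.
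\bibitem{BIK} Burago D., Ivanov S., Kurylev Y. (2014). A graph discretization of the Laplace--Beltrami operator. \emph{J. Spectr. Theory} 4.
\bibitem{CM} Cameron R.H., Martin W.T. (1944). The Wiener measure of Hilbert neighborhoods in the space of real continuous functions. \emph{J. Math. Phys. MIT} 23.
\bibitem{CCT} Chaudhuri K., Chung F., Tsiatas A. (2012). Spectral clustering of graphs with general degrees in the extended planted partition model. \emph{Proc. COLT}.
\bibitem{CL} Coifman R.R., Lafon S. (2006). Diffusion maps. \emph{Appl. Comput. Harmon. Anal.} 21.
\bibitem{Di} Divol V. (2026). Spectral stability of empirical metric-measure Laplacians. arXiv:2608.23150.
\bibitem{GS} Garc\'{\i}a Trillos N., Slep\v{c}ev D. (2018). A variational approach to the consistency of spectral clustering. \emph{Appl. Comput. Harmon. Anal.} 45.
\bibitem{GM} Guillarmou C., Michel L. (2011). Spectral analysis of random walk operators on Euclidean space. \emph{Math. Res. Lett.} 18.
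\bibitem{KG} Koltchinskii V., Gin\'e E. (2000). Random matrix approximation of spectra of integral operators. \emph{Bernoulli} 6.
\bibitem{KS} Kuwae K., Shioya T. (2003). Convergence of spectral structures: a functional analytic theory and its applications to spectral geometry. \emph{Comm. Anal. Geom.} 11.
\bibitem{LM} Lebeau G., Michel L. (2010). Semi-classical analysis of a random walk on a manifold. \emph{Ann. Probab.} 38.
\bibitem{LBB} von Luxburg U., Belkin M., Bousquet O. (2008). Consistency of spectral clustering. \emph{Ann. Statist.} 36.
\bibitem{M07} Mas A. (2007). Local functional principal component analysis. arXiv:math/0702609.
\bibitem{M12} Mas A. (2012). Lower bound in regression for functional data by representation of small ball probabilities. \emph{Electron. J. Stat.} 6.
\bibitem{NLCK} Nadler B., Lafon S., Coifman R.R., Kevrekidis I.G. (2006). Diffusion maps, spectral clustering and reaction coordinates of dynamical systems. \emph{Appl. Comput. Harmon. Anal.} 21.
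\bibitem{Ol} Oliveira R.I. (2010). Sums of random Hermitian matrices and an inequality by Rudelson. \emph{Electron. Commun. Probab.} 15.
\bibitem{Pr} Pr\'ekopa A. (1973). On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34.
\bibitem{QR} Qin T., Rohe K. (2013). Regularized spectral clustering under the degree-corrected stochastic blockmodel. \emph{Adv. Neural Inf. Process. Syst.} 26.
\bibitem{RNI} Radovanovi\'c M., Nanopoulos A., Ivanovi\'c M. (2010). Hubs in space: popular nearest neighbors in high-dimensional data. \emph{J. Mach. Learn. Res.} 11.
\bibitem{Ru} Rudelson M. (1999). Random vectors in the isotropic position. \emph{J. Funct. Anal.} 164.
\bibitem{ZKT} Zhong Z., Korolev Y., Thorpe M. (2026). Large data limits of Laplace learning for Gaussian measure data in infinite dimensions. arXiv:2601.14515.
\end{thebibliography}

\end{document}
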